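\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\db}{\boldsymbol{d}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\s}{\boldsymbol{s}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ahat}{\widehat{\mathcal{A}}}
\newcommand{\Ihat}{\widehat{\mathcal{I}}}
\newcommand{\what}{\widehat{\boldsymbol{w}}}
\newcommand{\wt}{\widetilde{\boldsymbol{w}}}
\newcommand{\eps}{\epsilon_\tau}
\newcommand{\sbar}{\bar{\sigma}}
\newcommand{\transp}{^{\mathsf{T}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\rms}[1]{\lVert#1\rVert_{*}}

\begin{document}

\title{A Short Convergence Proof for Gradient Tracking with Approximate Finite-Time Consensus}
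\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient tracking can be run with a periodic sequence of $\tau$ combination matrices whose product is only close to exact averaging. Fainman and Vlaski stated a mean-square error bound for this scheme. We show that their theorem is false as printed: the iterates can diverge under its hypotheses. We then prove a corrected theorem, with no further assumption on the costs, the noise or the matrices, and for every approximation error below one. The proof eliminates the tracking variable through an exact identity and ends with a single induction. Three quantities have to change: the step-size limit, the coefficient of the initial disagreement and one noise coefficient. A two-agent example shows that the new order in $\tau$ of each is optimal. For a common initial model and step sizes of order $\tau^{-3}$, the printed inequalities follow with all of their constants.
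\end{abstract}

\section{Introduction and Related Work}
Suppose that $K$ agents, each communicating only with its neighbours in a graph, seek the minimizer $w^o\in\mathbb{R}^M$ of:
\begin{align}
J(w)=\frac1K\sum_{k=1}^K J_k(w)
\end{align}
where agent $k$ observes noisy gradients of $J_k$. The agents mix their variables by cycling through combination matrices $A_1,\dots,A_\tau$. The distance of one cycle from exact averaging is:
\begin{align}
\eps\triangleq\Bigl\lVert A_\tau\cdots A_1-\frac1K\one\one\transp\Bigr\rVert
\end{align}
The case $\eps=0$ is called finite-time consensus (FTC), and its use in gradient tracking was analyzed in~\cite{nguyen}. Fainman and Vlaski~\cite{fv} considered approximate FTC. Their main result~\cite[Thm.~2]{fv} bounds the error of the network centroid for the Aug-DGM algorithm~\cite{xu} when $\eps<3/5$.

Our aim is a simple proof of that result. It cannot be proved as printed, because both of its cases, $\eps>0$ and $\eps=0$, have counterexamples (Section~\ref{sec:examples}). We prove it for all $0\le\eps<1$ and at every iteration, after three corrections:
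\begin{enumerate}
\item The step-size limit is of order $\tau^{-2}$ instead of $\tau^{-1}$.
\item The initial disagreement carries a coefficient of order $\tau$, even when $\eps$ is small or zero.
\item The second-order noise term grows as $\tau^3$ instead of $\tau^2$. This correction is not needed for step sizes of order $\tau^{-3}$.
\end{enumerate}

Existing analyses for time-varying matrices estimate the disagreement of the tracking variables together with that of the models. In~\cite{nguyen,fv,fv2,song} this is done over windows of iterations, and the extended version~\cite{fv2} of~\cite{fv} then studies a matrix recursion for the largest errors in each window. The simplest proof of a comparable result that we know is due to Alghunaim~\cite{alg}. It recentres and rescales the tracking variable, constructs a time-varying quadratic norm, and combines three errors in a Lyapunov function. It already obtains the orders $\tau^{-2}$ and $\tau^3$, for a different variant of gradient tracking and with every $J_k$ strongly convex. Here, as in~\cite{fv}, the local costs need not be convex.

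The proof below never estimates the tracking variable, so it needs no change of variables, block matrix, adapted norm or recursion over windows. Its ingredients have precedents. Lemma~\ref{lem:identity} is a time-varying counterpart of the unrolled recursions for a fixed matrix in~\cite{kls} and~\cite[Lemma~3]{acs}. Controlling gradient increments by slowly decaying sequences comes from the small-gain analysis of~\cite{nos}. The centroid estimate is standard, and a version of it appears in~\cite{fv}. Our examples use the two-agent matrix with which~\cite{acs} exhibits cubic noise amplification, together with a piecewise quadratic cost of the kind used in lower bounds for local SGD~\cite{wood,glasgow}.

\section{Analysis}
Stack the local models into $\w_i=\mathrm{col}\{\w_{k,i}\}$. Let $\f_i=\mathrm{col}\{\nabla J_k(\w_{k,i})\}$ collect the true gradients, and let $\db_i=\f_i+\s_{i+1}$ be their stochastic approximation, with noise $\s_{i+1}=\mathrm{col}\{\s_{k,i+1}\}$. Extend $A_i$ periodically to all $i\geq0$ and put $\A_i=A_i\otimes I_M$. With step size $\mu>0$, the algorithm of~\cite{fv} is:
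\begin{subequations}\label{eq:alg}
\begin{align}
\w_i&=\A_i(\w_{i-1}-\g_{i-1})\\
\g_i&=\A_i(\g_{i-1}+\mu\db_i-\mu\db_{i-1})
\end{align}
\end{subequations}
It starts from a deterministic $\w_0$ and from $\g_0=\mu\A_0\db_0$, which is the initialization in~\cite{fv}. We set $\db_{-1}=0$.

\subsection{Overview}
Write $\w_{c,i}=\frac1K\sum_k\w_{k,i}$ for the centroid and $\wt_{c,i}=w^o-\w_{c,i}$ for its error. The consensus error is $\what_i=\Ihat\w_i$, where $\Ihat=(I-\frac1K\one\one\transp)\otimes I_M$. For stacked random vectors we use the root-mean-square norm $\rms{\boldsymbol{x}}=(\frac1K\E\norm{\boldsymbol{x}}^2)^{1/2}$. The proof follows two scalars:
\begin{align}
u_i\triangleq\rms{\what_i},\qquad c_i\triangleq\bigl(\E\norm{\wt_{c,i}}^2\bigr)^{1/2}
\end{align}
Section~\ref{sec:cons} bounds $u_i$ in terms of the earlier increments $\w_j-\w_{j-1}$. Section~\ref{sec:main} bounds these increments and $c_i$, and closes the loop by induction.

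\subsection{Assumptions}
Each condition below is implied by its counterpart in~\cite{fv}.

\begin{assumption}[Costs]\label{as:cost}
$J$ is $\nu$-strongly convex and every $\nabla J_k$ is $\delta$-Lipschitz. In particular, $\nu\le\delta$.
\end{assumption}

\begin{assumption}[Heterogeneity]
At the single point $w=\w_{c,0}$, we have $\norm{\nabla J_k(w)-\nabla J_\ell(w)}\le B$ for all $k,\ell$.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
Conditionally on the history $\mathcal{F}_i$, which includes $\s_1,\dots,\s_i$ and hence determines $\w_i$, the vectors $\s_{k,i+1}$ have mean zero, are pairwise uncorrelated, and have second moments at most $\sigma_k^2$. We write $\sigma^2=\sum_k\sigma_k^2$ and $\sbar^2=\sigma^2/K$.
\end{assumption}

\begin{assumption}[Matrices]\label{as:mat}
$A_j\one=A_j\transp\one=\one$ and $\norm{A_j}\le1$ for every $j$, and $\eps<1$.
\end{assumption}

The norm condition holds for every nonnegative doubly stochastic matrix, because $\norm{A}^2\le\norm{A}_1\norm{A}_\infty$. Define:
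\begin{align}
T\triangleq\frac{4\tau}{1-\eps},\qquad \rho\triangleq e^{-1/T},\qquad\lambda\triangleq1-\mu\nu
\end{align}
For the rest of this section, Assumptions~\ref{as:cost}--\ref{as:mat} hold and:
\begin{align}\label{eq:step}
\mu\le\min\Bigl(\frac{\nu}{\delta^2},\ \frac{1}{40\,\delta T^2}\Bigr)
\end{align}
We will use three elementary facts:
\begin{align}\label{eq:sums}
\sum_{n\ge1}\rho^{2n}\le\frac T2,\qquad\sum_{n\ge1}n\rho^n\le T^2,\qquad\lambda-\rho^2\ge\frac1T
\end{align}
The two sums equal $(e^{2/T}-1)^{-1}$ and $(2\sinh\frac1{2T})^{-2}$. For the last fact, $T\ge4$ gives $\rho^2\le1-\frac2T+\frac2{T^2}\le1-\frac3{2T}$, while $\mu\nu\le\frac1{2T}$.

\subsection{Consensus Error}\label{sec:cons}
Let $\A_{i:j}=\A_i\cdots\A_j$, with the empty product equal to the identity, and let $\Ahat_{i:j}=\Ihat\A_{i:j}$. The projection $\Ihat$ commutes with every $\A_j$. For $0\le j\le i$, put:
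\begin{align}
P_{i,j}\triangleq(i-j)\,\Ahat_{i:j}
\end{align}

\begin{lemma}[Closed Form]\label{lem:identity}
For every $i\ge0$:
\begin{align}\label{eq:identity}
\what_i=\Ahat_{i:1}\what_0-\mu\sum_{j=0}^{i-1}P_{i,j}(\db_j-\db_{j-1})
\end{align}
\end{lemma}
\begin{IEEEproof}
Iterating each line of~\eqref{eq:alg} gives:
\begin{align}
\g_t&=\mu\sum_{j=0}^t\A_{t:j}(\db_j-\db_{j-1})\label{eq:g}\\
\w_i&=\A_{i:1}\w_0-\sum_{t=0}^{i-1}\A_{i:t+1}\g_t\nonumber
\end{align}
Substitute the first formula into the second. The product $\A_{i:t+1}\A_{t:j}=\A_{i:j}$ is the same for each of the $i-j$ values $t=j,\dots,i-1$. Now apply $\Ihat$.
\end{IEEEproof}

\begin{lemma}[Decay]\label{lem:decay}
A product $\Ahat_{i:j}$ of $m$ factors has norm at most $e\rho^{2m}$. Consequently, with $n=i-j$:
\begin{align}\label{eq:P}
\norm{P_{i,j}}\le e\,n\rho^{2n+2}\le T\rho^{n+2}
\end{align}
\end{lemma}
\begin{IEEEproof}
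The product contains $p\ge m/\tau-2$ complete cycles $\Ahat_{\tau:1}$, each of norm $\eps\le e^{-(1-\eps)}\le\rho^{2\tau}$. The other factors have norm at most one. The norm is therefore at most $\rho^{2\tau p}\le\rho^{2m-4\tau}\le e\rho^{2m}$. The last step in~\eqref{eq:P} is $ne^{-n/T}\le T/e$.
\end{IEEEproof}

The effect of the initial state and of the noise on the consensus error is measured by:
\begin{align}\label{eq:v}
v_i\triangleq\bigl(\rho^{2i}(u_0^2+\mu^2T^2B^2)+\mu^2T^3\sbar^2\bigr)^{1/2}
\end{align}

\begin{lemma}[Consensus Bound]\label{lem:cons}
For every $i\ge0$:
\begin{align}\label{eq:cons}
u_i\le\frac72v_i+\mu\delta\sum_{j=1}^{i-1}\norm{P_{i,j}}\,\rms{\w_j-\w_{j-1}}
\end{align}
\end{lemma}
\begin{IEEEproof}
Insert $\db_j=\f_j+\s_{j+1}$ into~\eqref{eq:identity} and use $P_{i,i}=0$:
\begin{align}\label{eq:split}
\what_i&=\bigl(\Ahat_{i:1}\what_0-\mu P_{i,0}\Ihat\f_0\bigr)\nonumber\\
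&\quad-\mu\sum_{j=0}^{i-1}(P_{i,j}-P_{i,j+1})\s_{j+1}\nonumber\\
&\quad-\mu\sum_{j=1}^{i-1}P_{i,j}(\f_j-\f_{j-1})
\end{align}
Comparing $\f_0$ with the local gradients at $\w_{c,0}$ gives $\rms{\Ihat\f_0}\le\delta u_0+B$. By Lemma~\ref{lem:decay} and $e+\mu\delta T\le3$, the first line has norm at most $\rho^i(3u_0+\mu TB)$.

The summands in the second line are martingale differences, so their mean squares add. By~\eqref{eq:P}, $\norm{P_{i,j}-P_{i,j+1}}\le2T\rho^{i-j}$. By~\eqref{eq:sums}, this line has norm at most $\sqrt2\,\mu T^{3/2}\sbar$.

By Cauchy--Schwarz, these two bounds sum to at most $\sqrt{9+1+2}\,v_i\le\frac72v_i$. The Lipschitz condition bounds the third line.
\end{IEEEproof}

\subsection{Main Result}\label{sec:main}
\begin{lemma}[Centroid and Increments]\label{lem:cent}
For every $i\ge1$:
\begin{align}
c_i^2&\le(\lambda c_{i-1}+\mu\delta u_{i-1})^2+\mu^2\sbar^2/K\label{eq:cent}\\
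\rms{\w_i-\w_{i-1}}&\le u_i+2u_{i-1}+\mu\delta c_{i-1}+\mu\sbar\label{eq:inc}
\end{align}
\end{lemma}
\begin{IEEEproof}
Averaged over the agents, the sum in~\eqref{eq:g} telescopes. Hence:
\begin{align}\label{eq:centrec}
\w_{c,i}=\w_{c,i-1}-\mu\nabla J(\w_{c,i-1})-\mu\boldsymbol{r}-\mu\bar{\s}
\end{align}
where $\boldsymbol{r}=\frac1K\sum_k(\nabla J_k(\w_{k,i-1})-\nabla J_k(\w_{c,i-1}))$ and $\bar{\s}=\frac1K\sum_k\s_{k,i}$. We have $\E\norm{\boldsymbol{r}}^2\le\delta^2u_{i-1}^2$. By Assumption~\ref{as:noise}, $\E\norm{\bar{\s}}^2\le\sbar^2/K$, and $\bar{\s}$ is orthogonal in mean square to every $\mathcal{F}_{i-1}$-measurable vector.

The gradient step $w\mapsto w-\mu\nabla J(w)$ fixes $w^o$ and is $\lambda$-Lipschitz. Indeed, it is the gradient of $\phi=\frac12\norm{\cdot}^2-\mu J$, and a function for which both $\phi$ and $\frac\lambda2\norm{\cdot}^2-\phi$ are convex has a $\lambda$-Lipschitz gradient~\cite[Thm.~2.1.5]{nesterov}. The triangle inequality now gives~\eqref{eq:cent}.

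By~\eqref{eq:centrec}, the centroid moves by at most $\mu\delta(c_{i-1}+u_{i-1})+\mu\sbar$ in root mean square. Adding $\rms{\what_i-\what_{i-1}}\le u_i+u_{i-1}$ and using $\mu\delta\le1$ gives~\eqref{eq:inc}.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:cost}--\ref{as:mat} and~\eqref{eq:step} hold, with $T=4\tau/(1-\eps)$ and $\lambda=1-\mu\nu$. Then, for every $i\ge0$:
\begin{align}\label{eq:main}
\E\norm{\wt_{c,i}}^2&\le\lambda^i\norm{\wt_{c,0}}^2+\frac{200\mu\delta^2T}{\nu K}\lambda^i\norm{\what_0}^2\nonumber\\
&\quad+\frac{200\mu^3\delta^2T^3}{\nu}\lambda^iB^2\nonumber\\
&\quad+\frac{200\mu^2\delta^2T^3}{\nu^2K}\sigma^2+\frac{\mu}{\nu K^2}\sigma^2
\end{align}
\end{theorem}
\begin{IEEEproof}
Define nonnegative sequences by $C_0=c_0$ and:
\begin{align}
C_i^2&=\lambda C_{i-1}^2+\frac{200\mu\delta^2}{\nu}v_{i-1}^2+\frac{\mu^2\sbar^2}{K}\label{eq:C}\\
U_i&=7v_i+\tfrac14\mu\delta C_i\label{eq:U}
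\end{align}
Since $v_i\ge\rho v_{i-1}$ and $\lambda\ge\rho^2$, we have $U_i\ge\rho U_{i-1}$. We claim that $u_i\le U_i$ and $c_i\le C_i$ for all $i$. This is clear for $i=0$. Let $i\ge1$ and suppose that it holds at all earlier times.

For $1\le j<i$ and $n=i-j$, inequality~\eqref{eq:inc} and $\mu\sbar\le v_{j-1}$ give:
\begin{align*}
\rms{\w_j-\w_{j-1}}\le U_j+6U_{j-1}\le7\rho^{-n-1}U_i
\end{align*}
Substitute this into~\eqref{eq:cons}, and use~\eqref{eq:P}, \eqref{eq:sums} and~\eqref{eq:step}:
\begin{align*}
u_i\le\frac{U_i}2+7e\mu\delta U_i\sum_{n\ge1}n\rho^n\le\Bigl(\frac12+\frac{7e}{40}\Bigr)U_i\le U_i
\end{align*}

Next, put $x=\mu\nu$, so that $\mu^2\delta^2\le x\le\frac14$. By~\eqref{eq:U} and Young's inequality:
\begin{align*}
&(\lambda c_{i-1}+\mu\delta u_{i-1})^2\le\bigl((1-\tfrac{3x}4)C_{i-1}+7\mu\delta v_{i-1}\bigr)^2\\
&\quad\le(1+\tfrac x3)(1-\tfrac{3x}4)^2C_{i-1}^2+49(1+\tfrac3x)\mu^2\delta^2v_{i-1}^2
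\end{align*}
The first coefficient is at most $(1+\frac x3)(1-\frac{4x}3)\le\lambda$, and the second is at most $196\mu\delta^2/\nu$. Thus~\eqref{eq:cent} gives $c_i\le C_i$, and the claim follows.

Finally, iterate~\eqref{eq:C} and insert~\eqref{eq:v}. The two geometric sums that appear satisfy:
\begin{align*}
\sum_{j=0}^{i-1}\lambda^{i-1-j}\rho^{2j}\le\frac{\lambda^i}{\lambda-\rho^2}\le T\lambda^i,\qquad\sum_{j=0}^{i-1}\lambda^j\le\frac1{\mu\nu}
\end{align*}
so $C_i^2$ is at most the right side of~\eqref{eq:main}.
\end{IEEEproof}

We now compare this with~\cite[Thm.~2]{fv}. For $0<\eps<3/5$ and:
\begin{align}\label{eq:oldstep}
\mu\le\min\biggl(\frac\nu{\delta^2},\ \frac1{12\delta^2}\sqrt{\frac{1-\eps}{\tau(2\tau-1)(1+\eps)}}\biggr)
\end{align}
that theorem asserts, whenever $i$ is a multiple of $\tau$:
\begin{align}\label{eq:old}
\E\norm{\wt_{c,i}}^2&\le\gamma_1^i\norm{\wt_{c,0}}^2+\frac{\beta_1\mu\delta^2}{\nu K}\gamma_3^i\norm{\what_0}^2+\frac{2\mu}{\nu K}\sigma^2\nonumber\\
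&\quad+\frac{\mu^2\delta^2}{\nu^2(1-\eps)^2}\Bigl(\beta_2\tau B^2+\frac{\beta_3\tau^2}{K}\sigma^2\Bigr)
\end{align}
The rates are $\gamma_1=(1-2\mu\nu+\mu^2\delta^2)^{1/2}$, $\gamma_2=(\frac38\eps(2+3\eps))^{1/\tau}$ and $\gamma_3=\max(\gamma_1,\gamma_2)$. The constants are $\beta_1=2/|\gamma_1-\gamma_2|$, $\beta_2=1728$ and $\beta_3=576$. The assertion for $\eps=0$ is~\eqref{eq:old} with $\beta_1=0$, $\beta_2=108\tau$ and $\beta_3=24$. We have written $\norm{\what_0}$ for the joint initial disagreement of~\cite{fv}, whose auxiliary component is zero.

\begin{corollary}\label{cor:old}
Under Assumptions~\ref{as:cost}--\ref{as:mat}, the following hold for all $0\le\eps<1$ and all $i\ge0$.
\begin{enumerate}
\item[(i)] Under~\eqref{eq:step}, inequality~\eqref{eq:old} holds with $\beta_1=200T$, $\beta_2=20$ and $\beta_3=3200T$.
\item[(ii)] If $\mu\le\nu/(200\delta^2T^3)$, it holds with $\beta_1=200T$, $\beta_2=20$ and $\beta_3=0$. If the agents also share their initial model, both inequalities of~\cite[Thm.~2]{fv} therefore hold as printed.
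\end{enumerate}
\end{corollary}
\begin{IEEEproof}
We have $\lambda\le\gamma_1\le\gamma_3$ because $\nu\le\delta$. By~\eqref{eq:step}, $200\mu\nu T^3\le5T=20\tau/(1-\eps)$, which handles the $B^2$ term of~\eqref{eq:main}. Also $200T^3=3200T\tau^2/(1-\eps)^2$. This proves (i). The condition in (ii) implies~\eqref{eq:step} and makes each noise term of~\eqref{eq:main} at most $\mu\sigma^2/(\nu K)$.
\end{IEEEproof}

\section{Counterexamples and Discussion}\label{sec:examples}
This section shows that the three corrections are necessary. It is not used in the proof of Theorem~\ref{thm:main}.

Take $K=2$, $M=1$ and $J_1=J_2=J$ with $J'(w)=(3w+|w|)/4$. Then $w^o=0$, $\nu=\frac12$, $\delta=1$ and $B=0$. In particular, changing the power of $\delta$ in~\eqref{eq:oldstep}, or the $B^2$ term in~\eqref{eq:old}, would not affect the examples. For $\tau\ge2$ and $0\le\epsilon\le\frac12$, let:
\begin{align}
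A_j=\frac12\begin{bmatrix}1-a_j&1+a_j\\1+a_j&1-a_j\end{bmatrix}
\end{align}
with $a_1=\dots=a_{\tau-1}=a\triangleq2^{-1/\tau}$ and $a_\tau=2\epsilon a$. These matrices are symmetric, entrywise positive and doubly stochastic, so all assumptions of~\cite{fv} hold. Their second eigenvalues are $-a_j$, so $\eps=\epsilon$.

Put $z_i=\frac12(\w_{1,i}-\w_{2,i})$. Half the difference of the two true gradients is $h_iz_i$ for some $h_i\in[\frac12,1]$. Since $\frac12(|w+z|+|w-z|)\ge|z|$, the centroid satisfies:
\begin{align}\label{eq:drift}
\E\wt_{c,i+1}\ge\bigl(1-\tfrac34\mu\bigr)\E\wt_{c,i}+\tfrac14\mu\,\E|z_i|
\end{align}

\begin{proposition}\label{prop:lower}
For this problem, with $\mu\le\frac12$:
\begin{enumerate}
\item[(a)] Without noise, if $\wt_{c,0}=0$, $z_0=1$ and $\omega=\sqrt{\mu/2}$, then for every $\ell\ge1$ (with $0^0=1$):
\begin{align*}
\wt_{c,\ell\tau}\ge\tfrac18\mu\omega\,\epsilon^{\ell-1}(1+\omega)^{\ell\tau-2}
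\end{align*}
\item[(b)] Without noise, if $\wt_{c,0}=1$ and $z_0=14$, then $\wt_{c,\tau}^2\ge1+2\mu\tau-O(\mu^2)$ as $\mu\to0$ with $\tau$ fixed.
\item[(c)] With independent standard normal noise and $\w_0=0$, there is an absolute constant $\kappa>0$ such that, whenever $\tau\ge1/\kappa$ and $\mu\tau^2\le\kappa$:
\begin{align*}
\liminf_{\ell\to\infty}\E\wt_{c,\ell\tau}^2\ge\kappa\mu^2\tau^3
\end{align*}
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
(a) Set $x_i=(-1)^iz_i$ and $y_i=\frac12(-1)^i(\g_{2,i}-\g_{1,i})$. Then $x_0=1$, $y_0\ge0$, and~\eqref{eq:alg} becomes:
\begin{align*}
x_i&=a_i(x_{i-1}+y_{i-1})\\
y_i&=a_i(y_{i-1}+\mu h_ix_i+\mu h_{i-1}x_{i-1})
\end{align*}
All terms are nonnegative and $\mu h_{i-1}\ge\omega^2$, so:
\begin{align*}
\omega x_i+y_i\ge a_i(1+\omega)(\omega x_{i-1}+y_{i-1})
\end{align*}
Since $x_i\ge a_i(\omega x_{i-1}+y_{i-1})$, it follows that $x_i\ge\omega a_1\cdots a_i(1+\omega)^{i-1}$ for $i\ge1$. By~\eqref{eq:drift}, $\wt_{c,i}$ stays nonnegative and $\wt_{c,i+1}\ge\mu x_i/4$. Take $i=\ell\tau-1$, for which $a_1\cdots a_i\ge\epsilon^{\ell-1}/2$.

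(b) For $i<\tau$ we have $\wt_{c,i}=1+O(\mu)$ and $|z_i|=14a^i+O(\mu)$, which exceeds $7$ for small $\mu$. By~\eqref{eq:drift}, each of the first $\tau$ steps increases $\wt_{c,i}$ by at least $\mu-O(\mu^2)$.

(c) All implied constants below are absolute, since $4\tau\le T\le8\tau$. For small $\mu\tau^2$, condition~\eqref{eq:step} holds, and the proof of Theorem~\ref{thm:main} gives $\E|z_j|\le U_j=O(\mu\tau^{3/2})$ for all $j$.

Consider the first coordinate of~\eqref{eq:split}, which is $z_i$. The first line vanishes. By~\eqref{eq:P}, the third has mean absolute value at most $2\mu T^2\sup_j\E|z_j|=O(\mu\tau^2\cdot\mu\tau^{3/2})$. The second is a centred Gaussian with variance $\frac{\mu^2}2\sum_j(p_{i,j}-p_{i,j+1})^2$, where $p_{i,j}=(i-j)\prod_{t=j}^i(-a_t)$.

Call $i$ \emph{late} if $r=i\bmod\tau$ is at least $\tau/2$. The $p_{i,j}$ alternate in sign, and $|p_{i,i-n}|\ge n/2$ for $n<r$. At late times the variance is thus $\Omega(\mu^2\tau^3)$. Hence $\E|z_i|=\Omega(\mu\tau^{3/2})$ at those times, once $\tau$ is large and $\mu\tau^2$ is small.

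Iterating~\eqref{eq:drift} bounds $\E\wt_{c,\ell\tau}$ below by a weighted sum of the $\E|z_j|$, $j<\ell\tau$. The weights increase with $j$ and their total tends to $\frac13$. Late times fill at least the last third of each period, so they carry at least a third of the total weight. Therefore $\liminf_\ell\E\wt_{c,\ell\tau}=\Omega(\mu\tau^{3/2})$, and Jensen's inequality completes the proof.
\end{IEEEproof}

\emph{Step size.} For $\epsilon=\frac12$, part (a) gives divergence whenever $\mu>2/\tau^2$, because then $(1+\omega)^\tau>2$. The order $\tau^{-2}$ in~\eqref{eq:step} is therefore optimal. For instance, $\tau=64$ and $\mu=1/2000$ satisfy~\eqref{eq:oldstep}, yet the left side of~\eqref{eq:old} tends to infinity while the right side tends to zero. For $\epsilon=0$, the right side is zero and the left side is positive at time $\tau$. At the largest step size allowed by~\eqref{eq:oldstep}, it is $e^{\Omega(\sqrt\tau)}$.

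Divergence also occurs when $\tau$ is the consensus number of the graph. On the $\tau$-dimensional hypercube, use at every step the matrix with self-weight $\frac{1-a}2$ and edge weight $\frac{1+a}{2\tau}$. Its nontrivial eigenvalues $1-(1+a)k/\tau$, $1\le k\le\tau$, lie in $[-a,a]$ and include $-a$, so $\eps=\frac12$. The even and odd vertices, initialized as the two agents above, reproduce their trajectories.

\emph{Initial disagreement.} In part (b), the right side of~\eqref{eq:old} is at most $1+392\beta_1\mu$. As $\mu\to0$, the bound thus requires $\beta_1\ge\tau/196-o(1)$, whatever the value of $\epsilon$. The printed $\beta_1$ is zero for $\epsilon=0$, and is close to $2$ when $\mu$ and $\epsilon>0$ are sufficiently small.

\emph{Noise.} In part (c), the right side of~\eqref{eq:old} tends to $O(\mu+\beta_3\mu^2\tau^2)$. Taking $\mu$ proportional to $\tau^{-2}$ shows that $\beta_3$ must grow linearly in $\tau$, as it does in Corollary~\ref{cor:old}(i). A constant $\beta_3$ is possible only on a range of step sizes of order at most $\tau^{-3}$, which is the range in Corollary~\ref{cor:old}(ii).

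The factor $i-j$ in $P_{i,j}$ also locates a gap in the argument of~\cite{fv}. Lemma~1 there identifies the spectral norm of a block triangular matrix with the largest norm of its diagonal blocks, a rule that is valid for the spectral radius but not for the norm. Over one cycle, the matrix in question has the off-diagonal block $-\tau\Ahat_{\tau:1}$, so its norm is at least $\tau\eps$.

\section{Conclusion}
Once the tracking variable is eliminated, one induction bounds the consensus and centroid errors of Aug-DGM, for exact and approximate FTC sequences alike. The result corrects the main theorem of~\cite{fv} in three places, each with the optimal order in $\tau$. We make no claim of optimality in the other parameters or in the numerical constants. In particular, for small $\tau$ we do not decide whether the printed steady-state bound holds between the limits~\eqref{eq:step} and~\eqref{eq:oldstep}. The examples in parts (a) and (c) use eigenvalues near $-1$, so better orders may hold for narrower classes of matrices, such as positive semidefinite ones.

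\end{document}
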